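# Monte Carlo Coverage with Shared Systematic Error in the Microwave Uncertainty Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty propagation software reports quantiles of Monte Carlo (MC) replicates as coverage limits. This work determines what such limits guarantee when a few repeated measurements share a systematic error that can enter in any nonlinear way. The setting is the Combine module of the Microwave Uncertainty Framework (MUF), whose replicates have been designed to have unbiased mean and covariance. We show that replicates meeting those goals can have zero coverage. We then give an alternative construction, which contains the GUM Supplement 1 method as a special case, and bound its error for normal data, every sample size, every dimension and every systematic error distribution. For each $v>2\alpha$, an upper limit with nominal miss probability $\alpha$ is, in the limit of many replicates, a tolerance limit with content $1-v$ and confidence $1-\alpha/v$. For any number of replicates, its actual miss probability is at most $\alpha(1-\ln\alpha)+\alpha^2$. Multiplicative error shows that the first bound is sharp and that the second is sharp to within $\alpha^2$. The proof uses spherical isoperimetry to show that an average of arbitrarily correlated one-sided $t$-test $p$-values is a valid $p$-value at levels below one half. Slightly weaker bounds hold for several data sets and, for medians, with no distributional assumption.

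**Keywords**: Monte Carlo sampling, coverage probability, tolerance limit, statistical uncertainty propagation, systematic error, isoperimetric inequality

## 1 Introduction

The end product of an uncertainty analysis is usually a limit or an interval with a probability attached. Under Supplement 1 to the *Guide to the Expression of Uncertainty in Measurement* (GUM-S1) [1], a laboratory obtains it by simulating the inputs, propagating them through the measurement model, and reading off quantiles. Whether the stated probability is honored has mostly been examined one model at a time [2, 3]. Even the kind of interval being reported is a matter of discussion [4]. We give guarantees that hold for whole classes of models and show that they can hardly be improved.

Microwave measurement poses the problem in a demanding form. A device is measured only a few times, and each measurement is a long, strongly correlated vector. All the measurements share one calibration, whose error rescales and rotates the measurement noise along with the signal. In the MUF, the Combine module merges such measurements into one set of MC replicates. Frey, Jamroz, Koepke, Rezac and Williams [5] found that the covariance of these replicates was biased, and they proposed a construction whose bias vanishes as the MC sample grows; see also [6]. They also describe a wider purpose for the replicates, that of conveying the spread and shape of the result's distribution. Their analysis leaves open whether the replicates' quantiles can be trusted.

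The closest finite-sample guarantee for MC limits is Taraldsen's recent proof [7] that the Behrens–Fisher interval for a linear combination of normal means is conservative. It concerns linear models. The other relevant line of work is on averages of dependent $p$-values. Twice such an average is a valid $p$-value [8, 9, 10], and the factor 2 is needed even under exchangeability [11]. We know of no earlier finite-sample analysis of MC limits that allows arbitrary nonlinear systematic error.

This paper gives such an analysis. Its main result, Proposition 2, identifies the MC limit as a tolerance limit at all contents $1-v$ with $v>2\alpha$ simultaneously, and nearly exactly determines its worst-case miss probability. For a nominal 2.5% tail, the worst case over all models lies between 11.72% and 11.79%. A nominal 0.38% tail guarantees 2.5%. Applying the factor-2 theorem directly would give twice our tolerance bound, and 20% in place of 11.79%.

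Sect. 2 defines coverage in the scenario of [5] and shows that both constructions studied there can fail completely. Sect. 3 gives the alternative construction, its guarantees and their sharpness. Sect. 4 treats non-normal data and analyses with several Combine modules. Sect. 5 contains summary remarks, and the lemmas are proved in the appendix. All functions are assumed jointly measurable.

## 2 Coverage in the Combine module

The data $\mathcal Y=(Y_1,\dots,Y_J)$ are $J\ge2$ independent, identically distributed random vectors. The simulated systematic errors $S_1,\dots,S_Q$ are independent draws from a distribution $\pi$, independent of the data. The Transform stage produces the array
$$X_{jq}=F(Y_j,S_q)\in\mathbb R^K ,$$
where $F$ is arbitrary. Combine turns this array into replicates $M_1,\dots,M_Q$. Later modules reduce each replicate to a scalar $R_q=g(M_q,S_q)$, such as a delay or a magnitude.

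If the systematic error were known to be $s$, an unlimited number of repeats would return
$$m(s)=E[F(Y_1,s)],\qquad \theta(s)=g(m(s),s). \tag{1}$$
The measurand is $\theta(S_0)$, where the actual error $S_0\sim\pi$ is independent of the data and the simulation.

The reported upper limit $L$ is the $k$th largest of $R_1,\dots,R_Q$. Its nominal miss probability is $\alpha=k/(Q+1)$. Lower limits are upper limits for $-g$. The fraction of possible systematic errors for which $L$ is wrong is
$$\beta=\pi\{s:\theta(s)>L\}. \tag{2}$$
A bound on $\Pr(\beta\ge v)$ makes $L$ a tolerance limit with content $1-v$, and this reading does not require $S_0$ to be random. The mean $E[\beta]=\Pr(\theta(S_0)>L)$ is the actual miss probability.

For $K=1$, both constructions in [5] have the form
$$M_q=\bar X_{\bullet q}+\hat\sigma Z_q/\sqrt J \tag{3}$$
with standard normal $Z_q$. In the original construction, $\hat\sigma$ is the sample standard deviation of the values $F(Y_j,E[S_1])$. In the corrected one, it is that of the row means $\bar X_{j\bullet}$. For multiplicative error the original construction has exactly unbiased mean and covariance [5, Sect. 2.1], and the corrected one does in the limit $Q\to\infty$.

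*Proposition 1*: Let $F(y,s)=ys$, $g(x,s)=x$ and $Y_j\sim N(\mu,1)$, and fix $0<\epsilon<a<1/2$. Let $S_q$ equal $1$ with probability $1-\epsilon$ and $-(1-\epsilon)/\epsilon$ otherwise. Let $Q\to\infty$ with $k/Q\to a$. For either construction (3) and every $J$, the probability that $\theta(S_0)$ lies between the $k$th smallest and $k$th largest replicates tends to zero.

*Proof*: Since $E[S_1]=0$, the scale $\hat\sigma$ is zero in the original construction and tends to zero almost surely in the corrected one. The empirical distribution of the replicates therefore converges to the distribution of $\bar Y S_1$ given the data. That distribution has an atom of mass $1-\epsilon>1-a$ at $\bar Y$, so both order statistics converge to $\bar Y$. Almost surely $\bar Y\ne\mu S_0$. ∎

No fixed adjustment of the nominal level repairs this, because $a$ is arbitrary. The cause is that (3) gives every column of the array the same noise, whereas the noise in column $q$ depends on $S_q$.

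## 3 An alternative MC construction

We let each column supply its own noise:
$$M_q=\bar X_{\bullet q}+\frac{1}{\sqrt J\,\chi_q}\sum_{j=1}^J Z_{jq}\,(X_{jq}-\bar X_{\bullet q}). \tag{4}$$
Here the $Z_{jq}$ are standard normal, the $\chi_q^2$ are chi-square with $J-1$ degrees of freedom, and all are independent of each other and of everything else. The construction needs no eigendecomposition and no further evaluations of $F$, and it permits $K>J$.

Fix a vector $c$, and let $\bar x$ and $\hat\sigma$ be the sample mean and standard deviation of $\langle c,X_{1q}\rangle,\dots,\langle c,X_{Jq}\rangle$. Given the data and $S_q$,
$$\langle c,M_q\rangle\ \overset{d}{=}\ \bar x+\hat\sigma T/\sqrt J, \tag{5}$$
where $T$ has Student's distribution with $J-1$ degrees of freedom. Thus for $K=1$ and $F(y,s)=y$, the $R_q$ are exactly the GUM-S1 replicates for the model $g$ with one type A input and arbitrary type B inputs.

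We use two conditions.

*Condition H*: For each $s$ there is a vector $c(s)$ such that $g(x,s)\ge\theta(s)$ whenever $\langle c(s),x-m(s)\rangle\ge0$.

*Condition N*: The errors $e_j(s)=\langle c(s),F(Y_j,s)-m(s)\rangle$ form a Gaussian process in $s$.

Condition H holds if $g(\cdot,s)$ is convex, with $c(s)$ a subgradient at $m(s)$. It also holds if $g(\cdot,s)$ is an increasing function of a convex function, or a monotone function of a linear form. This covers Fourier coefficients, magnitudes in decibels, and the largest deviation from a specification across a frequency band. The vector $c(s)$ need not be known. Some such condition is necessary: if $F(y,s)=y$, $Y_j\sim N(0,1)$ and $g(x,s)=-|x|$, every replicate lies below the measurand.

Condition N holds if the data are normal and $F$ is affine in $y$, with coefficients that depend on $s$ in any way. Uncertain gains, phase rotations and linear filters are examples. Neither condition restricts $\pi$.

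To separate statistical error from simulation error, for $0<a<1$ let
$$L_a=\inf\{x:\Pr(R_1>x\mid\mathcal Y)\le a\},\qquad \beta_a=\pi\{s:\theta(s)>L_a\}. \tag{6}$$
These are the limit and miss fraction that an infinite MC sample would give. Let $B$ have the Beta$(k,Q+1-k)$ distribution, whose mean is $\alpha$, and put
$$b(a)=a(1-\ln a)+a^2 .$$

*Proposition 2*: Construct the replicates by (4) and assume Conditions H and N. Then for all $J\ge2$, $K$, $F$ and $\pi$,
$$\Pr(\beta_a\ge v)\le \frac av\qquad\text{for }2a<v\le1, \tag{7}$$
and
$$E[\beta_a]\le b(a). \tag{8}$$
For every finite $Q$, $1\le k\le Q$ and $0<v\le1$,
$$\Pr(\beta\ge v)\le\frac\alpha v+\frac12\Pr(B\ge v/2), \tag{9}$$
and
$$\Pr(\theta(S_0)>L)\le E[\min\{1,b(B)\}]\le b(\alpha). \tag{10}$$

For fixed $v>2\alpha$, the last term in (9) is a binomial tail probability that is exponentially small in $Q$.

The proof uses three lemmas and the following notation. Append to $s$ an independent uniform coordinate $\xi$ that $F$ and $g$ ignore, and define the rank
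$$r(s)=\pi\{\theta>\theta(s)\}+\xi\,\pi\{\theta=\theta(s)\}.$$
Under $\pi$ the rank is uniform on $(0,1)$, and $r(s)<r(s')$ implies $\theta(s)\ge\theta(s')$. Given random variables $U(s)\in[0,1]$, put
$$A(v)=\int_{r(s)\le v}U(s)\,\pi(ds),\qquad \tau_a=\max\{v\in[0,1]:A(v)\le a\}. \tag{11}$$
The function $A$ is continuous and nondecreasing, so $\tau_a\ge v$ exactly when $A(v)\le a$.

*Lemma 1*: Suppose that the pairs $(S_q,R_q)$ are independent and identically distributed given the data. Suppose that the $U(s)$ are functions of the data satisfying
$$U(s)\le\Pr(R_1\ge\theta(s)\mid\mathcal Y,\,S_1=s). \tag{12}$$
Then $\beta_a\le\tau_a$. Also, $\beta$ has the distribution of $\beta_B$, with $B$ independent of the data.

*Lemma 2*: Let $e_1,\dots,e_J$ be independent copies of a centered Gaussian process with positive variances. Let $\bar e(s)$ and $\hat\sigma(s)$ be the sample mean and standard deviation at $s$, and define the one-sided $t$-test $p$-value
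$$U(s)=\Pr\big(\bar e(s)+\hat\sigma(s)T/\sqrt J\ge0\ \big|\ e_1,\dots,e_J\big). \tag{13}$$
Then for every probability measure $\rho$,
$$\Pr\Big(\int U\,d\rho\le a\Big)\le a\qquad\text{for }0<a<\tfrac12 .$$
The same holds for $U(s)=\Phi(\Gamma(s))$, where $\Phi$ is the standard normal distribution function and $\Gamma$ is a centered Gaussian process with unit variances.

*Lemma 3*: Suppose that for every $s$ and every event $\mathcal E$,
$$E[U(s)1_{\mathcal E}]\ge\tfrac12\Pr(\mathcal E)^2 . \tag{14}$$
This holds, in particular, if $\Pr(U(s)\le t)\le t$ for all $t\ge0$. Let $0<a\le d\le1$ and $G(v)=\Pr(\tau_a\ge v)$. Then $G(v)\le2a/v$, and
$$E[\tau_a]\le\frac{3a}2+a\ln\frac da+\int_d^1\Big(G(v)-\frac{d}{2a}G(v)^2\Big)dv . \tag{15}$$

Lemma 2 removes the factor 2 of [8, 9] for $t$-tests, whatever their number and correlation. Property (14) is essentially Wang's notion of a p\*-variable [12].

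*Proof of (7)*: Take the $e_j$ from Condition N. At values of $s$ where $e_1(s)$ has zero variance, the right side of (12) equals 1. At all such $s$, replace $e_j(s)$ by one auxiliary standard normal variable $\zeta_j$, and regard the independent $\zeta_j$ as part of the data. The process remains Gaussian and now has positive variances.

By (5) and Condition H, the variables (13) satisfy (12). Apply Lemma 2 with $\rho$ equal to $\pi$ conditioned on $r\le v$. For $v>2a$ this gives
$$G(v)=\Pr\big(A(v)/v\le a/v\big)\le a/v .$$
Since $\beta_a\le\tau_a$ by Lemma 1, (7) follows. ∎

*Proof of (8)*: The function $b$ is increasing and $b(1/2)>1$, so we may assume $a<1/2$. Each $U(s)$ is uniform, so Lemma 3 applies. Take $d=2a$. For $v>2a$ we have $G(v)\le a/v<1/2$, and $x-x^2$ is increasing on $[0,1/2]$. Therefore
$$E[\tau_a]\le\frac{3a}2+a\ln2+\int_{2a}^1\Big(\frac av-\frac{a^2}{v^2}\Big)dv=a(1-\ln a)+a^2 . \tag{16}$$
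Lemma 1 now gives (8). ∎

*Proof of (9) and (10)*: Use the last statement of Lemma 1 and condition on $B$. If $B<v/2$, then (7) bounds the conditional probability in (9) by $B/v$. Otherwise that probability is at most $1\le B/v+1/2$. This proves (9).

The first inequality in (10) follows from (8). On $(0,1/2]$ we have $b''(a)=2-1/a\le0$, and $b>1$ on $[1/2,1]$. Hence $\min\{1,b\}$ is concave, and Jensen's inequality gives the second. ∎

### 3.1 Example error models

The bounds of Proposition 2 are approached in one of the simplest models of [5].

*Proposition 3*: Let $F(y,s)=ys$, $g(x,s)=x$, $Y_j\sim N(1/\lambda,1)$ and $\ln S_q\sim N(0,\lambda^2)$. For every $J\ge2$, as $\lambda\to\infty$,
$$\Pr(\beta_a\ge v)\to\frac av\quad(a\le v<1),\qquad E[\beta_a]\to a(1-\ln a),$$
and, for every $Q$ and $k$,
$$\Pr(\theta(S_0)>L)\to E[B(1-\ln B)] .$$

*Proof*: Write $Y_j=1/\lambda+\epsilon_j$, $S_1=e^{\lambda z_1}$ and $s=e^{\lambda z}$, and keep the standard normal $\epsilon_j$ fixed as $\lambda$ varies. By (5), the event $R_1\ge\theta(s)$ has the same conditional probability as
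$$\bar\epsilon+\hat\sigma T/\sqrt J\ \ge\ \big(e^{\lambda(z-z_1)}-1\big)/\lambda ,$$
where $\hat\sigma$ is the sample standard deviation of the $\epsilon_j$. The right side tends to $\infty$ if $z_1<z$ and to $0$ if $z_1>z$. Hence
$$\Pr(R_1\ge\theta(s)\mid\mathcal Y)\to(1-\Phi(z))\,U,$$
where $U$ is the uniformly distributed $p$-value (13) computed from the $\epsilon_j$.

The conditional distribution of $R_1$ is continuous with full support. So $\theta(s)>L_a$ exactly when $\Pr(R_1\ge\theta(s)\mid\mathcal Y)<a$. Integrating over $z$ gives $\beta_a\to\min\{1,a/U\}$ almost surely. The three limits follow by bounded convergence and Lemma 1. ∎

Thus (7) is sharp at all $v$ simultaneously, (8) is sharp to within $a^2$, and the first bound in (10) is sharp to within $E[B^2]=\alpha(k+1)/(Q+2)$. The function $a(1-\ln a)$ is the distribution function of a product of two independent uniform variables, familiar from Fisher's method of combining tests. Here one factor comes from the data and the other from the systematic error.

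*Sign error*: The restriction $v>2a$ in (7) is also needed. Fix $v<2a\le1$. Let $S_q$ equal $1$ or $-1$ with probability $v/2$ each, and $0$ otherwise. Take $F(y,s)=sy+s^2-1$, $g(x,s)=x$ and $Y_j\sim N(0,1)$. Then $\theta(\pm1)=0$. Almost surely, the conditional distribution of $R_1$ has no atom at $0$ and
$$\Pr(R_1\ge0\mid\mathcal Y)=v/2<a .$$
Hence $L_a<0$ and $\beta_a\ge v$ almost surely. For $1/e<a\le1/2$ we have $2a>a(1-\ln a)$, so the term $a^2$ in (8) cannot simply be deleted.

The table compares the bounds. Its last column comes from Proposition 5 below.

| Nominal tail $a$ | Approached in Prop. 3 | Upper bound $b(a)$ | Upper bound (17) |
|---|---|---|---|
| 5% | 19.98% | 20.23% | 21.51% |
| 2.5% | 11.72% | 11.78% | 12.49% |
| 0.5% | 3.149% | 3.152% | 3.303% |
| 0.38% | 2.498% | 2.499% | 2.614% |

For example, the 38th largest of $Q=9999$ replicates is an upper limit with coverage at least 97.5% in every model satisfying Conditions H and N. If $-g$ also satisfies them, the 38th smallest and 38th largest replicates form an interval with coverage at least 95%.

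## 4 Other data models

Condition N fails for the phase and exponential error models $\sin(y+s)$ and $y^s$ of [5]. It is also stated for only one data set. This section removes both restrictions.

### 4.1 Many repeats

The coverage bound holds asymptotically without normality, and it does so uniformly over models. Uniformity matters here because, in any one fixed model, the noise may become negligible beside the systematic error as $J$ grows.

*Proposition 4*: Fix $Q$ and $k$, and let $J\to\infty$. Allow $K$, $F$, $g$, $\pi$ and the data distribution to change with $J$. Assume Condition H and
$$E|e_1(s)|^3\le\gamma_J\,\big(E[e_1(s)^2]\big)^{3/2}<\infty\quad\text{for all }s,$$
where $\gamma_J=o(\sqrt J)$. Then the replicates (4) satisfy
$$\limsup_{J\to\infty}\ \Pr(\theta(S_0)>L)\le E[\min\{1,b(B)\}]\le b(\alpha).$$

*Proof*: Treat zero variances as in the proof of (7), and rescale $c(s)$ so that each $e_j(s)$ has unit variance. Let $\Gamma$ be a centered Gaussian process with the covariance of $e_1$. A measurable version is obtained by expanding $e_1(s)$ in an orthonormal basis of $L^2$ and replacing the basis elements by independent standard normal variables. Put
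$$N_q=\sqrt J\,\bar e(S_q)+\hat\sigma(S_q)T_q$$
with independent Student variables $T_q$. By (5) and Condition H, the miss probability is at most the probability that fewer than $k$ indices $q$ satisfy both $r(S_q)<r(S_0)$ and $N_q\ge0$.

Condition on $S_0,\dots,S_Q$. Consider any sequence of their values along which the covariance matrix of $(e_1(S_q))_{q=1}^Q$ converges. The moment assumption gives $\hat\sigma(S_q)\to1$ in probability. By Lyapunov's central limit theorem, $(N_q)$ then has the same limit distribution as $(\Gamma(S_q)+Z_q)$, where the $Z_q$ are independent standard normal variables. The limit has continuous marginals, and the set of correlation matrices is compact. So the probabilities of each sign pattern for these two vectors differ by $o(1)$, uniformly in $S_0,\dots,S_Q$.

We may therefore replace $N_q$ by $\Gamma(S_q)+Z_q$. Given $\Gamma$ and $S_0$, the number of qualifying indices is then binomial with $Q$ trials and success probability $A(r(S_0))$, where $A$ is formed from $U(s)=\Phi(\Gamma(s))$. The probability that this number is less than $k$ is
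$$\Pr\big(A(r(S_0))<B\big)\le E[\tau_B].$$
The derivation of (16) applies to this $U$ by the last statement of Lemma 2. Hence $E[\tau_B]\le E[\min\{1,b(B)\}]$. ∎

### 4.2 Few repeats and several modules

Finite-sample guarantees remain available in each of the following cases.

(a) *Several data sets*. Independent data sets of sizes $J_1,\dots,J_n\ge2$ are each processed by (4). They share the same $S_q$ and use independent $Z_{jq}$ and $\chi_q$. The outputs are stacked and passed to $g$, which satisfies Condition H. For each $s$ separately, the errors $e_j(s)$ in each data set are normal. This includes GUM-S1 with any number of normal type A inputs in which the model is convex.

(b) *Symmetric errors*. Condition H holds, and each $e_j(s)$ is symmetric about zero. Following Hartigan [13], let $M_q$ be the mean of the $X_{jq}$ over a uniformly random subset of $\{1,\dots,J\}$, drawn independently for each $q$. Set $R_q=+\infty$ if the subset is empty.

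(c) *Arbitrary errors*. Here $K=1$ and $\theta(s)$ is a median of $F(Y_1,s)$. Draw independent $N_q\sim\text{Binomial}(J,1/2)$, and let $R_q$ be the $(N_q+1)$th smallest of $X_{1q},\dots,X_{Jq},+\infty$. Nothing is assumed about $F$, $\pi$ or the data distribution.

*Proposition 5*: In cases (a), (b) and (c), and more generally under the hypotheses of Lemma 1 together with (14), we have $\Pr(\beta_a\ge v)\le2a/v$. For $a,\alpha\le1/2$,
$$E[\beta_a]\le a(2-\ln2a),\qquad \Pr(\theta(S_0)>L)\le\alpha(2-\ln2\alpha). \tag{17}$$
Under these general hypotheses, the bound on $E[\beta_a]$ cannot be improved.

Case (a) needs two more lemmas. The second is a comparison argument of the kind used for the jackknife+ [14]; see also [15].

*Lemma 4*: Let $e=\ell u\in\mathbb R^J$, with $\ell\ge0$ and $u$ a unit vector. Let $u'$ be uniform on the unit sphere, and let $\mathbf n=J^{-1/2}(1,\dots,1)$. Then
$$D(u,u')=\frac{\ell\,\langle u-u',\mathbf n\rangle}{\sqrt J\,(1-\langle u,u'\rangle)}$$
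has the distribution of $\bar e+\hat\sigma T/\sqrt J$, where $\bar e$ and $\hat\sigma$ are computed from the coordinates of $e$.

*Lemma 5*: Given a random vector $\ell$, let $\omega$ and $\omega'$ be independent and identically distributed. If $\Delta_\ell(\omega,\omega')=-\Delta_\ell(\omega',\omega)$, then $U=\Pr(\Delta_\ell(\omega,\omega')\ge0\mid\ell,\omega)$ satisfies (14).

*Proof of Proposition 5*: The tolerance bound is immediate from Lemmas 1 and 3. In (15) take $d=1/2$. Since $G-G^2/(4a)\le a$,
$$E[\tau_a]\le\frac{3a}2+a\ln\frac1{2a}+\frac a2=a(2-\ln2a).$$
This function, extended by the value 1 for $a>1/2$, is concave. Lemma 1 and Jensen's inequality give the bound for finite $Q$. We next verify (12) and (14) in each case.

In case (a), fix $s$ and write the error vector of data set $i$ as $\ell_iu_i$. The directions $u_i$ are independent and uniform, and they are independent of the lengths. If $\ell_i=0$, take an auxiliary uniform direction. By (5), Lemma 4 and Condition H,
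$$U(s)=\Pr\Big(\sum_iD_i(u_i,u_i')\ge0\ \Big|\ \mathcal Y\Big)$$
satisfies (12). Each $D_i$ is antisymmetric, so Lemma 5 gives (14).

In case (b), let $U(s)$ be the fraction of subsets $I$, including the empty one, with $\sum_{j\in I}e_j(s)\ge0$. It satisfies (12) by Condition H. It is also the fraction of sign changes that do not increase $\sum_je_j(s)$. So it is the $p$-value of the sign-change test, and $\Pr(U(s)\le t)\le t$.

In case (c), let $n(s)$ count the $j$ with $F(Y_j,s)<\theta(s)$. Given $S_1=s$, we have $R_1\ge\theta(s)$ exactly when $N_1\ge n(s)$. The count $n(s)$ is binomial with success probability at most $1/2$. Hence $U(s)=\Pr(N_1\ge n(s)\mid\mathcal Y)$ is a valid sign-test $p$-value.

For sharpness, let the data consist of one uniform variable $W$. Put $W'=2a-W$ if $W\le2a$, and $W'=W$ otherwise. Let $W_s=W$ for $s\ge1$ and $W_s=W'$ for $s<1$. Take $\ln S_q\sim N(0,\lambda^2)$, $\theta(s)=s/\lambda$ and
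$$R_q=S_q\big(1/\lambda+\Phi^{-1}(W_{S_q})+Z_q\big).$$
Then $U(s)=W_s$ is uniform and satisfies (12). As in Proposition 3, when $\lambda\to\infty$ with $r(s)=v$ fixed,
$$\Pr(R_1\ge\theta(s)\mid W)\to A(v)=W\min\{v,\tfrac12\}+W'(v-\tfrac12)_+ .$$
Thus $\beta_a\to1$ if $W<2a$, and $\beta_a\to a/W$ if $W>2a$. The mean of this limit is $a(2-\ln2a)$. ∎

The logarithm disappears when the systematic error does not interact with the noise.

*Proposition 6*: Let the measurand be $\mu_1+\dots+\mu_n+h(S_0)$, where $\mu_i$ is the mean of the $i$th of $n$ independent normal samples and $h$ is arbitrary. The GUM-S1 replicates
$$R_q=\sum_i\big(\bar Y_i+\hat\sigma_iT_{iq}/\sqrt{J_i}\big)+h(S_q),$$
with independent Student variables $T_{iq}$ having $J_i-1$ degrees of freedom, satisfy $\Pr(\theta(S_0)>L)\le2\alpha$.

*Proof*: Use the notation of case (a), with $\omega=(u_1,\dots,u_n,S_0)$ and $\omega'=(u_1',\dots,u_n',S_1)$. Put
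$$\Delta_\ell(\omega,\omega')=\sum_iD_i(u_i,u_i')+h(S_1)-h(S_0).$$
By Lemmas 4 and 5, $U=\Pr(R_1\ge\theta(S_0)\mid\mathcal Y,S_0)$ satisfies (14). Taking $\mathcal E=\{U\le a\}$ gives $\Pr(\mathcal E)\le2a$. The event $\theta(S_0)>L_a$ implies $\mathcal E$, so $E[\beta_a]\le2a$. Averaging over $a=B$ completes the proof. ∎

## 5 Summary remarks

Unbiased mean and covariance do not make MC replicates suitable for coverage statements. Both constructions in [5] can give intervals with zero limiting coverage. Letting each simulated systematic error determine its own replicate's noise gives limits with finite-sample guarantees, however nonlinear that error's effect. These limits have a sharp tolerance interpretation. Their worst-case miss probability is about $1-\ln\alpha$ times the nominal one, and this can be corrected by reporting a more extreme order statistic. The same results give guarantees for GUM-S1 itself.

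The results have limits. Construction (4) is designed for coverage and does not meet the covariance goal of [5], so software may reasonably offer both constructions. The correction is for the worst case and is conservative in mild models. We have not closed the gap of $\alpha^2$ in the one-sided bound, and our two-sided bounds are union bounds that we do not claim to be sharp. Finally, as in [5], the systematic error is applied after measurement and is independent of the raw data.

## Appendix

We prove the five lemmas.

*Proof of Lemma 1*: Suppose $\theta(s_0)>L_a$. By (6), (12) and the ordering property of $r$,
$$a\ge\Pr(R_1\ge\theta(s_0)\mid\mathcal Y)\ge\int_{r(s)<r(s_0)}U(s)\,\pi(ds)=A(r(s_0)).$$
So $r(s_0)\le\tau_a$. Since $r$ is uniform under $\pi$, this gives $\beta_a\le\tau_a$.

Given the data, $a\mapsto L_a$ is the nonincreasing quantile function of $R_1$. The replicates can therefore be represented as $L_{\eta_1},\dots,L_{\eta_Q}$, where the $\eta_q$ are independent uniform variables, independent of the data. The $k$th largest replicate is then $L_B$, where $B$ is the $k$th smallest $\eta_q$. This variable is Beta$(k,Q+1-k)$. ∎

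*Proof of Lemma 2*: The use of a common rotation below follows Läuter [16]. The Lipschitz estimate is a spherical counterpart of a known property of Gaussian smoothing [17].

Let $u$ be uniform on the unit sphere of $\mathbb R^J$. For a fixed unit vector $x$, the latitude $\arcsin\langle u,x\rangle$ has density proportional to $\cos^{J-2}\varphi$ on $[-\pi/2,\pi/2]$. Let $\Lambda$ be its distribution function. We use Lévy's isoperimetric inequality [18, Sect. 2.1] in the following form: if a closed subset of the sphere has probability at least $1/2$, then the points at geodesic distance less than $\delta$ from it have probability at least $\Lambda(\delta)$.

*Step 1: reduction to the sphere.* Let $x(s)$ be the unit vector in the direction of $(e_1(s),\dots,e_J(s))$, and let $\mathbf n=J^{-1/2}(1,\dots,1)$. The $t$ statistic at $s$ is $\sqrt{J-1}\tan\varphi$, where $\varphi=\arcsin\langle\mathbf n,x(s)\rangle$. Since $x(s)$ is uniform on the sphere,
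$$U(s)=\Lambda\big(\arcsin\langle\mathbf n,x(s)\rangle\big).$$
Applying one orthogonal matrix to all the $x(s)$ preserves their finite-dimensional distributions. It therefore preserves all moments of the bounded variable $\int U\,d\rho$, and hence its distribution. Choose the matrix uniformly at random. Then $\int U\,d\rho$ is distributed as
$$p(u)=\int\Lambda\big(\arcsin\langle u,x(s)\rangle\big)\,\rho(ds),$$
with $u$ uniform and independent of $x(\cdot)$. We fix $x(\cdot)$ from now on. The function $p$ is continuous, and $p(-u)=1-p(u)$.

*Step 2: a Lipschitz estimate.* For $\delta\ge0$ and $t\in[0,1]$ define $H_\delta(t)=\Lambda(\Lambda^{-1}(t)+\delta)$, where $\Lambda^{-1}$ takes values in $[-\pi/2,\pi/2]$. This function is continuous. At $\varphi=\Lambda^{-1}(t)<\pi/2-\delta$ its derivative is
$$\Big(\frac{\cos(\varphi+\delta)}{\cos\varphi}\Big)^{J-2}=(\cos\delta-\sin\delta\tan\varphi)^{J-2},$$
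and for $\varphi>\pi/2-\delta$ its derivative is zero. The derivative is nonincreasing, so $H_\delta$ is concave.

Let $u$ and $u'$ be at geodesic distance $\delta$. Their latitudes relative to any $x(s)$ differ by at most $\delta$. By Jensen's inequality,
$$p(u')\le\int H_\delta\Big(\Lambda\big(\arcsin\langle u,x(s)\rangle\big)\Big)\rho(ds)\le H_\delta(p(u)). \tag{18}$$

*Step 3: isoperimetry.* The closed set $C=\{p\ge1/2\}$ has probability at least $1/2$, because $p(-u)=1-p(u)$. Suppose $p(u)\le a<1/2$ and $u'\in C$. Then (18) gives $1/2\le\Lambda(\Lambda^{-1}(a)+\delta)$, so $\delta\ge-\Lambda^{-1}(a)$. Every point of $\{p\le a\}$ is thus at distance at least $-\Lambda^{-1}(a)$ from $C$. By Lévy's inequality,
$$\Pr(p(u)\le a)\le1-\Lambda(-\Lambda^{-1}(a))=a .$$

*Step 4: known variance.* Take the $e_j$ to be independent copies of $\Gamma$. Then $\sqrt J\,\bar e$ has the distribution of $\Gamma$. The quantity $\delta_J=E|U(s)-\Phi(\sqrt J\,\bar e(s))|$ does not depend on $s$ and tends to zero. For $0<\eta<1/2-a$, Markov's inequality and Step 3 give
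$$\Pr\Big(\int\Phi(\Gamma)\,d\rho\le a\Big)\le a+\eta+\delta_J/\eta .$$
Let $J\to\infty$ and then $\eta\to0$. ∎

*Proof of Lemma 3*: If $\Pr(U(s)\le t)\le t$ for all $t\ge0$, then
$$E[U(s)1_{\mathcal E}]\ge\int_0^1(\Pr(\mathcal E)-t)_+\,dt=\tfrac12\Pr(\mathcal E)^2,$$
which is (14).

Now assume (14). Since $A(\tau_a)\le a$,
$$
\begin{aligned}
aG(v)&\ge E\big[A(\tau_a)1\{\tau_a\ge v\}\big]
=\int E\big[U(s)\,1\{\tau_a\ge\max(v,r(s))\}\big]\,\pi(ds)\\
&\ge\frac12\,vG(v)^2+\frac12\int_v^1G(t)^2\,dt .
\end{aligned}
$$
Dropping the last term gives $G(v)\le2a/v$. Integrating instead over $0<v<d$ gives
$$a\int_0^dG\,dv\ \ge\ \int_0^dvG^2\,dv+\frac d2\int_d^1G^2\,dv .$$
Because $E[\tau_a]=\int_0^1G\,dv$, it follows that
$$E[\tau_a]\le\int_0^d\Big(2G-\frac vaG^2\Big)dv+\int_d^1\Big(G-\frac d{2a}G^2\Big)dv .$$
For $v\le a$, the first integrand is increasing in $G\in[0,1]$ and so is at most $2-v/a$. This contributes $3a/2$. For $a<v<d$, it is at most $a/v$, which contributes $a\ln(d/a)$. This proves (15). ∎

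*Proof of Lemma 4*: Write $u'=u\cos\gamma+y\sin\gamma$, where $y$ is uniform on the unit sphere of $u^\perp$ and independent of $\gamma\in[0,\pi]$. Then
$$\frac{u-u'}{1-\langle u,u'\rangle}=u-y\cot(\gamma/2).$$
The variable $(1+\cos\gamma)/2$ is Beta$(\frac{J-1}2,\frac{J-1}2)$. Hence $\cot^2(\gamma/2)$ is a ratio of two independent chi-square variables with $J-1$ degrees of freedom. It follows that $y\cot(\gamma/2)$ is distributed as $Z/\chi$, where $Z$ is standard normal in $u^\perp$ and $\chi^2$ is an independent chi-square variable with $J-1$ degrees of freedom.

Finally, $\ell\langle u,\mathbf n\rangle=\sqrt J\,\bar e$. Also $\ell\langle Z,\mathbf n\rangle$ is centered normal with variance $\ell^2(1-\langle u,\mathbf n\rangle^2)=(J-1)\hat\sigma^2$. Substituting into $D$ gives the result. ∎

*Proof of Lemma 5*: Put $\phi(\omega)=\Pr(\mathcal E\mid\ell,\omega)$ and $I(\omega,\omega')=1\{\Delta_\ell(\omega,\omega')\ge0\}$. Then $0\le\phi\le1$ and $I(\omega,\omega')+I(\omega',\omega)\ge1$. Since $\omega$ and $\omega'$ are exchangeable given $\ell$,
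$$E[U1_{\mathcal E}\mid\ell]\ge E\big[I(\omega,\omega')\phi(\omega)\phi(\omega')\mid\ell\big]\ge\tfrac12E\big[\phi(\omega)\phi(\omega')\mid\ell\big]=\tfrac12\Pr(\mathcal E\mid\ell)^2 .$$
Take expectations and apply Jensen's inequality. ∎
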